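# Federated Averaging Learns Every Multi-Index Model from Heterogeneous Clients with Two Samples Each

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) is usually judged by how closely it approaches training on the pooled data, with heterogeneity and local updates counted as sources of error. We prove that together they can make FL far more powerful than pooling. In our model each client holds two Gaussian inputs with a common random shift, all clients share one labeling rule, and the pooled input distribution is standard Gaussian in $\mathbb R^d$. For any fixed positive level of isotropic shift and arbitrary bounded labels, layer-wise Federated Averaging (FedAvg) with two local steps trains a constant-width tanh network that competes with every fixed-degree polynomial of a fixed number of linear features. It uses a constant number of rounds and $O(d^{1+1/R}\log d)$ samples, for any fixed $R\ge2$. In particular, it learns every Gaussian multi-index model with bounded labels, whatever its generative exponent. It learns noisy parities of any fixed order $\ell$ in nearly quadratic time, whereas statistical query algorithms on the pooled distribution have cost $d^{\Omega(\ell)}$. When the shifts lie in the signal subspace, we also separate FedAvg from every algorithm that receives the same samples in random order, assuming that noisy sparse parity is hard.

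## 1 Introduction

Federated learning trains one model on data held by many clients. Its standard algorithm, FedAvg (McMahan et al., 2017), alternates local gradient steps with weight averaging. When the clients' distributions differ, local steps move the iterates away from those of centralized training, and much work aims to bound or remove this drift (Karimireddy et al., 2020; Woodworth et al., 2020).

Huang et al. (2024) explained the benefit of communication through feature learning. In their two-level model, each client first draws a vector and then draws samples from a distribution built on it. Averaging preserves shared signals and dilutes memorized noise, so FedAvg can generalize when local training does not. For identical clients, however, their threshold equals that of centralized training on the pooled sample (Kou et al., 2023). The gain comes from having more data. This leaves a basic question open: *can federated training efficiently learn features that pooling cannot?*

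We show that it can. A two-level distribution contains information that pooling discards, namely which samples came from the same client. Two local steps extract it. The first step stores one label in the output layer. The second multiplies it by another label from the same client. Averaged over clients, these products drive a power iteration that finds the relevant directions of any target. Our contributions are as follows.

- **Feature learning.** We determine the first-layer weights after $R$ rounds, up to vanishing error, for arbitrary bounded labels (Theorem 4.3).
- **Generalization.** With nearly linear sample size, the trained network competes with the best low-dimensional polynomial predictor. No realizability or non-degeneracy condition is needed under isotropic shifts (Theorem 4.4).
- **Separation from centralized training.** On noisy parities, the advantage of FedAvg exceeds every fixed polynomial. The lower bound is unconditional for statistical query algorithms, and it applies again if either the heterogeneity or the second local step is removed. For general algorithms it follows by reduction from noisy sparse parity (Theorem 4.5).

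## 2 Related Work

**Federated Learning.** Methods for heterogeneous clients correct the drift (Karimireddy et al., 2020), reweight clients by similarity (Huang et al., 2024), or keep the output layer local (Arivazhagan et al., 2019). We keep the output layer local during a first stage, but the result is a single global model. The improvement we prove comes from the drift itself.

**Feature Learning Theory.** For i.i.d. Gaussian data, statistical query and low-degree methods need about $d^{k^\star/2}$ samples to learn a single-index model of generative exponent $k^\star$, and $k^\star$ can be arbitrarily large (Damian et al., 2024). Reusing a batch helps gradient descent (Dandi et al., 2024; Lee et al., 2024) but does not cross this barrier. Zhang et al. (2025) reach nearly linear sample size for non-degenerate multi-index models by viewing training as a truncated power iteration. We use that view, together with the layer-wise schedule and bias redrawing of Damian et al. (2022).

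Richer data are known to help. Correlated pairs and random walks make hard Boolean classes learnable (Bshouty et al., 2005; Arpe & Mossel, 2008). Cornacchia et al. (2025) learn single-index models and juntas from many samples of one randomly shifted distribution. Cornacchia et al. (2026) learn juntas from a random walk using a temporal-difference loss. Diakonikolas et al. (2024) learn multi-index models agnostically from *membership queries*, and our matrix $G$ and Lemma 5.3 adapt their influence-based dimension reduction. We obtain an agnostic guarantee of this kind from passive data, by gradient steps on the ordinary squared loss.

**Theoretical Analysis of FL.** Optimization theory compares local and minibatch SGD on the same objective (Woodworth et al., 2020; Patel et al., 2026). In feature learning models, Bao et al. (2024) show that local steps improve on the same method run without them, and Li et al. (2026) extend the analysis of Huang et al. (2024) to communication graphs. The closest mechanism appears in Collins et al. (2022; 2024): adapting the output layer before updating the representation produces products of labels. Those results rely on a diverse family of labeling functions. Here there is only one labeling function, and we compare against algorithms of any architecture.

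## 3 Preliminary

### 3.1 Notations

We write $|\cdot|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms, and $\hat w=w/|w|$. For functions, $\|\cdot\|$ is the $L^2$ norm under the standard Gaussian measure. The projector onto a subspace $V$ is $P_V$. For a symmetric tensor $T$, $T[u^i]$ is its contraction with $u$ in $i$ slots.

Let $h_j$ be the orthonormal Hermite polynomials. The symmetric Hermite tensors $H_j(x)$ satisfy $H_j(x)[u^j]=h_j(\langle u,x\rangle)$ for unit $u$. A function $F$ has coefficients $F_j=\mathbb E[F(x)H_j(x)]$, and $\|F\|^2=\sum_j\|F_j\|_F^2$. Conditioning on $P_Vx$ replaces $F_j$ by $P_V^{\otimes j}F_j$.

Constants $C$ do not depend on the dimension, the width or the label law. The symbols $O_P$ and $o_P$ refer to $d\to\infty$ and are uniform over label laws.

### 3.2 Data Model

We use a two-level distribution. Each client independently draws $\mu\sim N(0,\Sigma)$ and then two inputs
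$$x_i=\mu+\xi_i,\qquad \xi_i\sim N(0,I-\Sigma)\ \text{independently},\qquad i=1,2 .$$
Each label $y_i\in[-1,1]$ is drawn independently given $x_i$, from a conditional law shared by all clients. Put $F(x)=\mathbb E[y\mid x]$. The *pooled distribution* $\mathcal D$ is the law of one example. Its inputs are $N(0,I)$ for every $\Sigma$, so heterogeneity leaves the global objective unchanged.

Fix $\rho\in(0,1)$. We consider two settings.

- **Isotropic skew.** $\Sigma=\rho I$, and the label law is arbitrary.
- **Signal skew.** $\Sigma=\rho UU^\top$ for an unknown $U\in\mathbb R^{d\times\ell}$ with orthonormal columns. The label law depends only on $U^\top x$, so $F(x)=f_*(U^\top x)$. Both $\ell$ and $f_*$ are fixed.

In the first setting the heterogeneity is unrelated to the task. In the second, as in Huang et al. (2024), clients differ only in the signal part of the input.

### 3.3 Neural network model

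We use a two-layer network with normalized filters:
$$f_a(x)=\sum_{r=1}^m a_r\,\sigma\big(s_r\langle\hat w_r,x\rangle+b_r\big).$$
The activation $\sigma$ is odd, smooth and bounded, each of its derivatives is bounded, and $\sigma'(0)\sigma'''(0)\neq0$. Examples are $\tanh$, $\arctan$ and $\sin$. The scales $s_r\sim\mathrm{Unif}(0,1)$ are never trained. Initially $a=b=0$ and $w_r^{(0)}=g_r/\sqrt d$ with $g_r\sim N(0,I)$. All these draws are independent.

### 3.4 Objective function and FedAvg

The risk is $\mathcal L(f)=\mathbb E_{\mathcal D}(y-f(x))^2$. Clients take gradient steps on $\frac12(y-f_a(x))^2$, and every round uses $K$ new clients.

**Stage 1 ($R$ rounds).** Each client starts from the server's filters and the head $a=0$. It takes one step on $(x_1,y_1)$ and then one on $(x_2,y_2)$, with learning rates $\eta_a$ for the head and $\eta_w$ for the filters. The server averages the filters. The heads stay local.

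**Stage 2 ($R'$ rounds).** The server freezes the filters and draws independent biases $b_r\sim\mathrm{Unif}[-1,1]$. In each round, every client takes one step on the head using $(x_1,y_1)$ and learning rate $\eta$, and the server averages the heads. The stage starts from $a=0$, and its final network is $\hat f$.

## 4 Main Results

### 4.1 Averaged Dynamics of Two Local Steps

For a scale $s$ and a unit vector $u$, define
$$J_s(u)=\tfrac12\,\mathbb E\big[y_1y_2\,\sigma(s\langle u,x_1\rangle)\,\sigma(s\langle u,x_2\rangle)\big],$$
where both examples belong to one client. We write $\nabla J_s$ for its gradient on the sphere.

Let $\rho_0=\rho$ under isotropic skew and $\rho_0=0$ under signal skew. Let $z_1,z_2$ be standard Gaussians with correlation $\rho_0$, and set
$$A=\mathbb E[y_1y_2(x_1x_2^\top-\rho_0I)],\qquad B=\mathbb E[y_1y_2(x_1x_1^\top-I)],$$
$$\alpha_s=s^2\,\mathbb E[\sigma'(sz_1)\sigma'(sz_2)],\qquad \beta_s=s^2\,\mathbb E[\sigma''(sz_1)\sigma(sz_2)],\qquad M_s=\alpha_sA+\beta_sB .$$
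These matrices are symmetric because the two examples are exchangeable.

**Lemma 4.1.** *Let $L=\eta_a\eta_w$. In Stage 1, a filter with scale $s$ evolves as*
$$w^{(t+1)}=w^{(t)}+\frac{L}{|w^{(t)}|}\Big(\nabla J_s(\hat w^{(t)})+\nu_t+e_t\Big),\tag{1}$$
*where, conditionally on the past, $\mathbb E[\nu_t\nu_t^\top]\preceq(C/K)I$ and $\mathbb E|e_t|\le Cm\eta_a\sqrt d$. Moreover, $\|A\|_F,\|B\|_F\le C$, and there are symmetric tensors $T_j$ such that, on the unit sphere,*
$$J_s(u)=\sum_{j\ \mathrm{even}}T_j[u^j],\qquad T_2=\tfrac12M_s,\qquad \sum_jj^2\|T_j\|_F\le C.\tag{2}$$

The proof is in Appendix A. The lemma shows that the filters ascend $J_s$, which depends on the joint law of a client's two samples and is not determined by $\mathcal D$.

### 4.2 FedAvg Provably Benefits from Heterogeneity

**Assumption 4.2.** *(1) The parameters $\rho$, $R\ge2$, $R'$ and $m$ stay fixed as $d$ grows. (2) Each round has $K=\lceil d^{1+1/R}\log d\rceil$ clients. (3) The learning rates are $\eta_a=d^{-2}$, $\eta_w=d^{2+1/(2R)}$ and $\eta=1/(m\|\sigma\|_\infty^2)$.*

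Condition (3) gives $L^R=\sqrt d$, which is the amplification needed to escape a random initialization. Condition (2) ensures that averaging removes the large sample-specific part of each local update.

**Theorem 4.3** (Feature learning by FedAvg)**.** *Under Assumption 4.2 and either kind of skew,*
$$\max_{r\le m}\big|w_r^{(R)}-w_r^{(0)}-M_{s_r}^Rg_r\big|=o_P(1).$$

Each filter therefore acquires a Gaussian component of constant size along every eigenvector of $M_{s_r}$ with a non-negligible eigenvalue. The next theorem shows that these components always suffice. Let $\mathrm{OPT}_{\ell,D}$ be the infimum of $\mathcal L(Q)$ over all polynomials $Q$ of degree at most $D$ in any $\ell$ linear forms of $x$.

**Theorem 4.4** (Generalization of FedAvg)**.** *Fix $\varepsilon,\delta\in(0,1)$ and use the parameters of Assumption 4.2.*

*(i) Under isotropic skew, for all $\ell$ and $D$ there are $m,R',d_0$, depending only on $(\ell,D,\varepsilon,\delta,\rho,R,\sigma)$, with the following property. For every $d\ge d_0$ and every label law, with probability at least $1-\delta$,*
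$$\mathcal L(\hat f)\le\mathrm{OPT}_{\ell,D}+\varepsilon .$$

*(ii) Under signal skew, there are $m,R',d_0$, depending only on $(f_*,\varepsilon,\delta,\rho,R,\sigma)$, such that for every $d\ge d_0$ and every $U$, with probability at least $1-\delta$, $\mathcal L(\hat f)\le\mathcal L(F)+\varepsilon$.*

*In both cases training uses $O(d^{1+1/R}\log d)$ samples and $O(d^{2+1/R}\log d)$ arithmetic operations.*

Polynomials are dense in Gaussian $L^2$. Part (i) therefore also reaches the Bayes risk, up to $\varepsilon$, for every fixed multi-index model $F(x)=f_*(U^\top x)$. The exponent of $d$ does not depend on $f_*$, $\ell$ or $\rho$.

We now compare with centralized training. For $S\subset\{1,\dots,d\}$ of size $\ell$, let $\mathrm{par}_S(x)$ be the product of the signs of the coordinates in $S$. Let $y$ equal $\mathrm{par}_S(x)$, flipped with probability $0.1$. This label law fits both settings, with $U$ spanning the coordinates in $S$. A learner *succeeds* if its excess risk is at most $0.01$. By Theorem 4.4, FedAvg succeeds with probability $0.99$ in time $O(d^{2+1/R}\log d)$ for every fixed $\ell$.

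An *$n$-wise statistical query* is a $[-1,1]$-valued function of $n$ examples. It is answered by a number within $\tau$ of its mean under $\mathcal D^{\otimes n}$. The case $n=1$ is the usual model for gradient methods on the pooled objective, including FedAvg with one local step. General $n$ models FedAvg with any local procedure on homogeneous clients that hold $n$ samples each.

**Theorem 4.5** (Limits of centralized training)**.**

*(i) For any learner making $q$ such queries, there is a valid oracle under which its success probability, for uniformly random $S$, is at most $(2^nq\tau^{-2}+1)/\binom d\ell$.*

*(ii) Suppose a learner receives either i.i.d. samples from $\mathcal D$, or all samples of a signal-skewed federation in uniformly random order. Suppose that reading the input, training and evaluating its predictor take time $O(d^c)$, and that it succeeds with probability at least $1/2$ for every $S$. Then the support of an $\ell$-sparse parity on $\{\pm1\}^d$ can be recovered from uniform examples with noise rate $0.1$, in time $O(d^{c+2})$ and with probability at least $p(\ell,\rho)>0$.*

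Noisy sparse parity is conjectured to require time $d^{\Omega(\ell)}$, and known algorithms have exponents linear in $\ell$ (Valiant, 2015). Under this conjecture, deleting the client identities from the data used by FedAvg turns a nearly quadratic problem into one whose exponent grows with $\ell$.

## 5 Proof Sketch

This section states the main lemmas. Complete proofs are in Appendices B and C.

### 5.1 Iterative analysis of the two stages

**Stage 1.** We split each filter into a signal part and a noise part. The noise part has norm close to one, but it is spread over $d$ directions, so its contraction with the tensors in (2) is only $O_P(d^{-1/2})$. The signal part stays small until the last round. Iteration (1) thus acts as repeated multiplication by $LM_s$, which gives Theorem 4.3.

We must then show that $M_s$ misses no useful direction. Under isotropic skew, define $G\succeq0$ by
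$$u^\top Gu=\sum_{j\ge1}j\rho^{j-1}\|F_j[u]\|_F^2 .\tag{3}$$
For smooth $F$, this is the second moment over clients of $\mathbb E[\nabla F(x)\mid\mu]$, the slope of a client's best linear predictor. These slopes may average to zero, but every Hermite order contributes to their second moment.

**Lemma 5.1.** *Under isotropic skew, $\operatorname{tr}G\le1/(1-\rho)$ and $(1+\rho^2)A-2\rho B=(1-\rho^2)^2G$.*

Hence $M_s$ combines $G$ with a matrix of unknown sign, and the two may cancel. The key step is that they cannot cancel at many scales.

**Lemma 5.2.** *Under isotropic skew, for every $\kappa>0$ there are a finite set $\mathcal S\subset(0,1)$ and $\zeta>0$, depending only on $(\kappa,\rho,\sigma)$, with the following property. For every $d$ and $F$, there is $s\in\mathcal S$ such that every unit vector $u$ with $|M_su|\le\zeta$ satisfies $u^\top Gu\le\kappa$.*

Let $V(s,\zeta)$ be the span of the eigenvectors of $M_s$ whose eigenvalues exceed $\zeta$ in absolute value. Its dimension is at most $C/\zeta^2$. Directions outside such a subspace can be discarded.

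**Lemma 5.3.** *Under isotropic skew, suppose that $u^\top Gu\le\kappa|u|^2$ for all $u\perp V$. Let $Q_V$ be the $L^2$ projection of $F$ onto polynomials of degree at most $D$ in $P_Vx$. Then*
$$\mathcal L(Q_V)\le\mathrm{OPT}_{\ell,D}+2D\sqrt{\ell\kappa\rho^{-D}} .$$

**Stage 2.** The learned components $M_{s_r}^Rg_r$ fall near any given point of $V(s,\zeta)$ with constant probability. The initial components are nearly orthogonal, so the head can average them out.

**Lemma 5.4.** *Fix $s\in(0,1)$, $D$ and $\zeta,\varepsilon,\delta>0$. There are $m_0$ and $A_*$ such that the following holds for each $m\ge m_0$ and all large $d$, uniformly over label laws. Let $Q$ be a polynomial of degree at most $D$ in $P_{V(s,\zeta)}x$ with $\|Q\|\le1$. With probability at least $1-\delta$, the Stage 2 network has a head $a^*$ with $|a^*|\le A_*$ and $\|f_{a^*}-Q\|\le\varepsilon$.*

### 5.2 Test error analysis and comparison with pooling

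Training the head is a convex problem in constant dimension, so Theorem 4.4 follows from these lemmas. For Theorem 4.5(ii), we show that shuffling hides the pairs.

**Lemma 5.5.** *Under signal skew, let $\mathbb P_N$ be the law of the $2N$ samples of $N$ clients in uniformly random order. There is $Z=Z(\ell,\rho)<\infty$ such that $\mathbb P_N(\mathcal E)^2\le Z\,\mathcal D^{\otimes2N}(\mathcal E)$ for all $N$ and all events $\mathcal E$.*

## 6 Conclusion

Centralized training on pooled data is not an upper limit on what federated training can learn efficiently. With any fixed positive amount of isotropic feature skew, two local steps remove the generative-exponent barrier and give an agnostic guarantee with nearly linear sample size.

The analysis assumes Gaussian inputs, one of two shapes of shift covariance, a smooth odd activation and a layer-wise schedule. Its constants are not explicit and may be very large, and we report no experiments. General shift covariances, ReLU networks and the sharp dependence on $\rho$ remain open.

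## A Complete Proof for the Averaged Iteration

*Proof of Lemma 4.1.* **The update.** Since $a=0$, the first local step leaves the filters unchanged and sets $a_r=\eta_ay_1\sigma(s_r\langle\hat w_r,x_1\rangle)$. Hence $|f_a(x_2)|\le Cm\eta_a$. The second step changes a filter $w$ by
$$\frac L{|w|}\,(y_2-f_a(x_2))\;y_1\,\sigma(s\langle\hat w,x_1\rangle)\;s\sigma'(s\langle\hat w,x_2\rangle)\,(I-\hat w\hat w^\top)x_2 .$$
Remove the factor $L/|w|$, and let $e_t$ be the average over clients of the term containing $f_a(x_2)$. Then $\mathbb E|e_t|\le Cm\eta_a\sqrt d$.

By exchangeability, the term containing $y_2$ has mean $\nabla J_s(\hat w)$. It is a bounded scalar times a projection of $x_2\sim N(0,I)$, so its second moment matrix is at most $CI$. Let $\nu_t$ be its centered average over the $K$ independent clients. This proves (1).

**The norms of $A$ and $B$.** Let $\gamma$ be the law of two standard Gaussian vectors with cross-covariance $\rho_0I$. The law of a client's inputs has a density with respect to $\gamma$. Under isotropic skew this density is $1$. Under signal skew it is $\mathcal M(U^\top x_1,U^\top x_2)$, where $\mathcal M$ is the Mehler kernel on $\mathbb R^\ell$. This kernel has eigenvalue $\rho^j$ on Hermite polynomials of degree $j$, so its squared $L^2$ norm is $(1-\rho^2)^{-\ell}$.

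Let $\Phi$ be the density multiplied by $F(x_1)F(x_2)$. Then $\|\Phi\|_{L^2(\gamma)}\le C$, and $\mathbb E[y_1y_2\,\psi(x_1,x_2)]=\mathbb E_\gamma[\Phi\psi]$ for every $\psi\in L^2(\gamma)$. For any matrix $X$, both $x_1^\top Xx_2$ and $x_1^\top Xx_1$ have variance at most $2\|X\|_F^2$ under $\gamma$. Cauchy–Schwarz gives $\langle X,A\rangle,\langle X,B\rangle\le C\|X\|_F$, and so $\|A\|_F,\|B\|_F\le C$.

**The expansion.** Under $\gamma$, the vectors $x_\pm=(x_1\pm x_2)/\sqrt{2(1\pm\rho_0)}$ are independent standard Gaussians. Define $z_\pm$ in the same way and expand
$$\sigma(sz_1)\sigma(sz_2)=\sum_{i,k\ge0}\psi_{ik}\,h_i(z_+)h_k(z_-).$$
The left side is even, so $\psi_{ik}=0$ when $i+k$ is odd. Its derivatives of order at most four are bounded uniformly in $s\in(0,1)$. Applying the Ornstein–Uhlenbeck generator twice therefore gives $\sum(i+k)^4\psi_{ik}^2\le C$.

Put $\Phi_{ik}=\mathbb E_\gamma[\Phi\,H_i(x_+)\otimes H_k(x_-)]$. By Parseval's identity, $\sum\|\Phi_{ik}\|_F^2\le C$. Let $T_j$ be the symmetrization of $\frac12\sum_{i+k=j}\psi_{ik}\Phi_{ik}$. Then $J_s(u)=\sum_jT_j[u^j]$ for unit $u$, and Cauchy–Schwarz gives the bound in (2).

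Finally, by Gaussian integration by parts, the degree-two Hermite component of $\sigma(sz_1)\sigma(sz_2)$ is
$$\alpha_s(z_1z_2-\rho_0)+\tfrac12\beta_s(z_1^2-1)+\tfrac12\beta_s(z_2^2-1).$$
Substituting $z_i=\langle u,x_i\rangle$ gives $T_2=\frac12(\alpha_sA+\beta_sB)$. ∎

## B Complete Proof for the Training Dynamics

### B.1 Stage One: Amplification of the Signal

*Proof of Theorem 4.3.* Since $m$ is fixed, it suffices to treat one filter. Condition on the scales and write $s=s_r$, $g=g_r$ and $w_t=w_r^{(t)}$. All bounds below are uniform in $s$.

**Removing the trace.** Let $M=M_s-(\operatorname{tr}M_s/d)I$. Replacing $T_2$ by $M/2$ changes $J_s$ by a constant on the sphere and does not increase $\|T_2\|_F$. We make this replacement. Since $|\operatorname{tr}M_s|/d\le C/\sqrt d$ and $R\ge2$, the binomial theorem gives $\|M^R-M_s^R\|_F=O(d^{-1/2})$. It is therefore enough to prove the theorem with $M$ in place of $M_s$.

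For each fixed $i\ge1$,
$$|M^ig|=O_P(1),\qquad g^\top M^ig=O_P(1).\tag{4}$$
The first bound follows from $\|M\|_F\le C$. For the second, $g^\top Mg$ has mean zero and variance $2\|M\|_F^2$, while $\mathbb E|g^\top M^ig|\le\|M^i\|_*\le C$ for $i\ge2$.

**The nonlinear terms.** By (2), we may differentiate term by term:
$$\nabla J_s(u)=(I-uu^\top)\big(Mu+N(u)\big),\qquad N(u)=\sum_{j\ge4}j\,T_j[u^{j-1}].$$
Define the seminorm $|u|_T=\sum_{j\ge2}j^2\|T_j[u]\|_F$. It satisfies $|Mu|\le|u|_T$. If a random vector $n$ has $\mathbb E[nn^\top]\preceq\lambda^2I$, then $\mathbb E\|T_j[n]\|_F^2\le\lambda^2\|T_j\|_F^2$, and hence
$$\mathbb E|n|_T\le C\lambda.\tag{5}$$

Suppose that $u=v+n$ with $|u|=1$ and $|v|\le1$. Replacing $u$ by $v$ one slot at a time gives $|T_j[u^{j-1}]-T_j[v^{j-1}]|\le(j-1)\|T_j[n]\|_F$. Therefore
$$|N(u)|\le|n|_T+C|v|^3.\tag{6}$$

At initialization we need a sharper bound. For a symmetric tensor $X$ of order three, Wick's formula gives
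$$\mathbb E\,X[g^3]^2=6\|X\|_F^2+9\sum_k\Big(\sum_iX_{iik}\Big)^2\le15d\,\|X\|_F^2 .$$
Apply this to the slices of $T_j$. For $j\ge4$ we have $|T_j[\hat g^{j-1}]|\le\|T_j[g^3]\|_F/|g|^3$, so
$$|N(\hat g)|=O_P(1/d).\tag{7}$$

**Signal–noise decomposition.** Write $w_t=v_t+n_t$, where $v_0=0$, $n_0=w_0$ and
$$v_{t+1}=v_t+\frac L{|w_t|}\big(\nabla J_s(\hat w_t)+e_t\big),\qquad n_{t+1}=n_t+\frac L{|w_t|}\nu_t .$$
We prove by induction that, for $0\le t\le R$,
$$|n_t-w_0|=o_P(1),\qquad|n_t|_T=O_P(d^{-1/2}),\tag{8}$$
and that, for $1\le t\le R$,
$$v_t=L^td^{-1/2}\big(M^tg+o_P(1)\big).\tag{9}$$
At $t=0$, (8) follows from (5).

Assume the claims at some $t<R$. Then $|v_t|=O_P(L^{t-R})=o_P(1)$. Thus $|w_t|=1+o_P(1)$ and $\hat w_t=w_0+o_P(1)$. Since $K\ge L^2d\log d$, Lemma 4.1 and (5) give
$$L|\nu_t|=O_P\big(L\sqrt{d/K}\big)=o_P(1),\qquad L|\nu_t|_T=O_P\big(L/\sqrt K\big)=o_P(d^{-1/2}).$$
This proves (8) at $t+1$.

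Next we show that
$$M\hat w_t+N(\hat w_t)=L^td^{-1/2}\big(M^{t+1}g+o_P(1)\big).\tag{10}$$
For $t=0$ this follows from (7). For $t\ge1$, apply (6) to $\hat w_t=v_t/|w_t|+n_t/|w_t|$. It shows that the left side of (10) differs from $Mv_t/|w_t|$ by $O_P(d^{-1/2}+|v_t|^3)$. This error is $o_P(L^td^{-1/2})$, because $L\to\infty$ and $|v_t|=o_P(1)$. Now (10) follows from (9).

By (4),
$$\langle\hat w_t,M^{t+1}g\rangle=d^{-1/2}g^\top M^{t+1}g+o_P(1)=o_P(1).$$
Hence (10) remains true after applying $I-\hat w_t\hat w_t^\top$, so it also describes $\nabla J_s(\hat w_t)$. Finally, $|e_t|=O_P(d^{-3/2})$ and $|v_t|=o_P(L^{t+1}d^{-1/2})$. Substitution in the recursion proves (9) at $t+1$.

At $t=R$ we have $L^R=\sqrt d$, so $w_R=w_0+M^Rg+o_P(1)$. ∎

### B.2 The Learned Directions Are Sufficient

*Proof of Lemma 5.1.* We have $j\rho^{j-1}\le\sum_{i<j}\rho^i\le1/(1-\rho)$ and $\|F\|\le1$. Summing (3) over an orthonormal basis gives the trace bound.

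Suppose first that $F$ is smooth with bounded derivatives. The Hermite expansion shows that $G=\mathbb E[\nabla F(x_1)\nabla F(x_2)^\top]$. Put $W=\mathbb E[F(x_1)\nabla^2F(x_2)]$. A centered Gaussian vector $X$ with covariance $\Gamma$ satisfies
$$\mathbb E[\Phi(X)(XX^\top-\Gamma)]=\Gamma\,\mathbb E[\nabla^2\Phi(X)]\,\Gamma .$$
Taking $X=(x_1,x_2)$ and $\Phi=F(x_1)F(x_2)$ gives
$$A=(1+\rho^2)G+2\rho W,\qquad B=2\rho G+(1+\rho^2)W .$$
Eliminating $W$ proves the identity. For general bounded $F$, apply it to Ornstein–Uhlenbeck smoothings of $F$. These are uniformly bounded and converge to $F$ in $L^2$, so the corresponding matrices $A$, $B$ and $G$ converge. ∎

*Proof of Lemma 5.2.* Let $c_s=\beta_s+2\rho\alpha_s/(1+\rho^2)$. As $s\to0$,
$$\alpha_s\sim\sigma'(0)^2s^2,\qquad\beta_s\sim\rho\,\sigma'(0)\sigma'''(0)\,s^4 .$$
So for small $s$ we have $c_s\ne0$, and $\beta_s/\alpha_s$ is nonzero and tends to zero. By Lemma 5.1,
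$$M_s=c_s(B+\lambda_sG),\qquad\lambda_s=\frac{(1-\rho^2)^2}{2\rho+(1+\rho^2)\beta_s/\alpha_s}.$$
In particular, $\lambda_s$ takes infinitely many values.

Fix an integer $p>2/(\kappa(1-\rho))$. Choose $\mathcal S=\{s_1,\dots,s_p\}$ so that the $c_{s_i}$ are nonzero and the $\lambda_{s_i}$ are distinct. Choose $\zeta$ so small that, for all $i\ne j$,
$$\zeta\big(|c_{s_i}|^{-1}+|c_{s_j}|^{-1}\big)\le\frac{\kappa}{2p}\,|\lambda_{s_i}-\lambda_{s_j}| .$$

Suppose the conclusion fails at every scale. Then there are unit vectors $u_i$ with $|M_{s_i}u_i|\le\zeta$ and $u_i^\top Gu_i>\kappa$. By symmetry of $B$ and $G$,
$$(\lambda_{s_i}-\lambda_{s_j})\,u_i^\top Gu_j=c_{s_i}^{-1}u_j^\top M_{s_i}u_i-c_{s_j}^{-1}u_i^\top M_{s_j}u_j .$$
Hence $|u_i^\top Gu_j|\le\kappa/(2p)$ for $i\ne j$. With $X=[u_1,\dots,u_p]$, diagonal dominance gives $X^\top GX\succeq(\kappa/2)I_p$. Therefore
$$p\sqrt{\kappa/2}\le\|G^{1/2}X\|_*\le\|G^{1/2}\|_F\|X\|_F\le\sqrt{p/(1-\rho)} .$$
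This contradicts the choice of $p$. ∎

*Proof of Lemma 5.3.* Fix orthonormal vectors $u_1,\dots,u_\ell$. Let $Q$ be the best polynomial of degree at most $D$ in the forms $\langle u_k,x\rangle$. It is a projection of $F$, so $\|Q\|\le1$. Let $Q'=\mathbb E[Q\mid P_Vx]$. Then $\mathcal L(Q_V)\le\mathcal L(Q')$ and $\|Q'\|\le\|Q\|$, which gives
$$\mathcal L(Q_V)-\mathcal L(Q)\le2\,\mathbb E[F(Q-Q')]=2\sum_{j=1}^D\big\langle F_j,(I-P_V^{\otimes j})Q_j\big\rangle .$$
Write
$$I-P_V^{\otimes j}=\sum_{i=1}^jP_V^{\otimes(i-1)}\otimes P_{V^\perp}\otimes I^{\otimes(j-i)} .$$
In the $i$-th term, expand the $i$-th slot of $Q_j$ in $u_1,\dots,u_\ell$. By (3) and Cauchy–Schwarz, that term contributes at most
$$\sum_{k=1}^\ell\|F_j[P_{V^\perp}u_k]\|_F\,\|Q_j[u_k]\|_F\le\sqrt{\frac{\ell\kappa}{j\rho^{j-1}}}\;\|Q_j\|_F .$$
Sum over $i$ and $j$, using $\sum_{j\le D}\sqrt j\,\|Q_j\|_F\le D$. Taking the infimum over $u_1,\dots,u_\ell$ completes the proof. ∎

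### B.3 Stage Two: Approximation and Convergence

*Proof of Lemma 5.4.* Let $V=V(s,\zeta)$. This subspace is deterministic and has bounded dimension.

**Ideal features.** For $\theta\in V$ and $b\in[-1,1]$, define
$$\phi_{\theta,b}(x)=\mathbb E_{z\sim N(0,1)}\,\sigma\Big(s\,\frac{\langle\theta,x\rangle+z}{\sqrt{1+|\theta|^2}}+b\Big).$$
Put $\bar\sigma(b)=\mathbb E\,\sigma(sz+b)$ and $v=\theta/\sqrt{1+|\theta|^2}$. The $j$-th Hermite tensor of $\phi_{\theta,b}$ is $s^j\bar\sigma^{(j)}(b)\,v^{\otimes j}/\sqrt{j!}$, and $v$ ranges over the open unit ball of $V$.

Suppose that a square-integrable function $Y$ of $P_Vx$ is orthogonal to all these features. Scaling $v$ and comparing power series shows that $\bar\sigma^{(j)}(b)Y_j=0$ for all $j$ and all $b\in[-1,1]$. The function $\bar\sigma$ is analytic and bounded. It is not constant, because Gaussian convolution is injective. So it is not a polynomial, and none of its derivatives vanishes identically on $[-1,1]$. It follows that $Y=0$, and the features span a dense subspace.

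The unit ball of polynomials of degree at most $D$ on $V$ is compact, and $\dim V$ takes finitely many values. Hence there are $p,A_*,\Theta$, independent of $d$, $F$ and $Q$, and a representation
$$\Big\|Q-\sum_{i=1}^pc_i\phi_{\theta_i,\bar b_i}\Big\|\le\frac\varepsilon2,\qquad\sum_i|c_i|\le A_*,\qquad|\theta_i|\le\Theta.\tag{11}$$

**Finding suitable neurons.** Fix a small $\tau>0$. Say that neuron $r$ has *type $i$* if
$$|s_r-s|\le\tau,\qquad|b_r-\bar b_i|\le\tau,\qquad|M_{s_r}^Rg_r-\theta_i|\le2\tau .$$
We show that this event has probability bounded below, uniformly in $d$ and $F$.

Since $R\ge2$, we can choose a constant $\zeta'\le\zeta$ so that the eigenvalues $\lambda$ of $M_s$ satisfy
$$\sum_{|\lambda|\le\zeta'}\lambda^{2R}\le C(\zeta')^{2R-2}\le\tau^2/8 .$$
By Markov's inequality, the part of $M_s^Rg$ orthogonal to $V(s,\zeta')$ has norm at most $\tau/2$ with probability at least $1/2$. The part in $V(s,\zeta')\supseteq V$ is an independent Gaussian vector of bounded dimension, with variances in $[(\zeta')^{2R},C]$. It lies within $\tau/2$ of $\theta_i$ with probability bounded below. Thus $\mathbb P(|M_s^Rg-\theta_i|\le\tau)\ge p_0$ for a constant $p_0>0$.

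The coefficients $\alpha_s$ and $\beta_s$ are Lipschitz in $s$, so $\|M_{s'}^R-M_s^R\|_F\le C|s'-s|$. For $s'$ in a small fixed interval around $s$, Markov's inequality gives $\mathbb P(|(M_{s'}^R-M_s^R)g|>\tau)\le p_0/2$. The scale and the bias are independent and uniform, which proves the claimed lower bound.

Divide the neurons into $p$ blocks of size at least $\lfloor m/p\rfloor$. For any fixed $n_0$ and sufficiently large $m$, with probability at least $1-\delta/2$, each block $i$ contains $n_0$ neurons of type $i$.

**Averaging out the initialization.** Since $m$ and $\dim V$ are bounded, Gram–Schmidt gives orthonormal vectors $u_1,\dots,u_m\perp V$ with $|u_r-w_r^{(0)}|=o_P(1)$. By Theorem 4.3, a neuron of type $i$ satisfies $|w_r^{(R)}-u_r-\theta_i|\le2\tau+o_P(1)$. Its output is therefore within $C\tau+o_P(1)$ in $L^2$ of
$$\sigma\Big(s\,\frac{\langle\theta_i,x\rangle+\langle u_r,x\rangle}{\sqrt{1+|\theta_i|^2}}+\bar b_i\Big).$$
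For a test input $x$, conditionally on $P_Vx$, these $n_0$ quantities are independent and bounded, with mean $\phi_{\theta_i,\bar b_i}(x)$.

Give each selected neuron of type $i$ the weight $c_i/n_0$, and give all other neurons weight zero. Then $|a^*|\le A_*$, and by (11),
$$\|f_{a^*}-Q\|\le\varepsilon/2+CA_*\big(\tau+n_0^{-1/2}\big)+o_P(1).$$
Choose $\tau$ and $n_0$ so that the middle term is at most $\varepsilon/4$. Then choose $m_0$, and finally take $d$ large. ∎

*Proof of Theorem 4.4.* For every $f$ we have $\mathcal L(f)=\mathcal L(F)+\|f-F\|^2$.

**A comparator under isotropic skew.** Choose $\kappa$ with $2D\sqrt{\ell\kappa\rho^{-D}}\le\varepsilon/4$. Lemma 5.2 gives a scale $s$, in a fixed finite set, for which $V=V(s,\zeta)$ satisfies the hypothesis of Lemma 5.3. Thus $Q=Q_V$ has risk at most $\mathrm{OPT}_{\ell,D}+\varepsilon/4$.

**A comparator under signal skew.** If $f_*=0$ almost everywhere, take $Q=0$. Otherwise fix a small $s$ with $\alpha_s=s^2(\mathbb E\sigma'(sz_1))^2>0$. Since $\rho_0=0$ and $\sigma$ is odd, $\beta_s=0$. Conditional independence given $\mu$ gives
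$$M_s=\alpha_s\,\mathbb E\big[\mathbb E[yx\mid\mu]\,\mathbb E[yx\mid\mu]^\top\big]=\alpha_sUA_0U^\top,$$
where $A_0\succeq0$ depends only on $f_*$ and $\rho$.

Suppose $v^\top A_0v=0$ for some $v\ne0$. Then the function $z\mapsto f_*(z)\langle v,z\rangle$ is annihilated by the Ornstein–Uhlenbeck operator with correlation $\sqrt\rho$. That operator is injective, so $f_*=0$, a contradiction. Hence $A_0\succ0$, and $V(s,\zeta)$ is the span of $U$ for a small constant $\zeta$. Let $Q$ be a Hermite truncation of $F$, of fixed degree, with $\|F-Q\|^2\le\varepsilon/4$.

**Training the head.** In both cases $Q$ is a projection of $F$, so $\|Q\|\le1$ and $\|F-Q\|\le1$. Apply Lemma 5.4 with accuracy $\varepsilon/12$ and failure probability $\delta/2$, taking the largest constants over the finitely many possible scales. This gives a head $a^*$ with $|a^*|\le A_*$ and $\mathcal L(f_{a^*})\le\mathcal L(Q)+\varepsilon/4$.

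The function $a\mapsto\frac12\mathcal L(f_a)$ is convex and $(1/\eta)$-smooth. After $R'$ steps of exact gradient descent from zero, the standard bound for smooth convex functions gives risk at most $\mathcal L(f_{a^*})+A_*^2/(\eta R')$. Choose $R'\ge4A_*^2/(\eta\varepsilon)$.

Each round of Stage 2 replaces the exact gradient by an average of $K$ independent unbiased estimates. The features and iterates are bounded independently of $d$, and the exact gradient step is $1$-Lipschitz. The final heads of the two procedures therefore differ by $O_P(K^{-1/2})$. For large $d$ this changes the risk by at most $\varepsilon/4$, except with probability $\delta/2$. Adding the four errors proves both risk bounds.

There are $(R+R')K$ clients, each with two samples and $O(md)$ work. This gives the stated costs. ∎

## C Complete Proof for Centralized Training

*Proof of Lemma 5.5.* We use a cycle expansion of the second moment, as in the study of planted matchings (see Kunisky & Niles-Weed, 2022). The density of $\mathbb P_N$ with respect to $\mathcal D^{\otimes2N}$ is
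$$\Lambda=\mathbb E_\pi\prod_{\{i,j\}\in\pi}\mathcal M(U^\top x_i,U^\top x_j),$$
where $\pi$ is a uniform perfect matching of the $2N$ samples. By Cauchy–Schwarz, it suffices to bound $Z_N=\mathbb E_{\mathcal D^{\otimes2N}}\Lambda^2$.

The union of two perfect matchings is a disjoint union of even cycles, where a shared edge counts as a cycle of length two. A cycle of length $2j$ contributes the factor
$$\omega_j=\operatorname{tr}\mathcal M^{2j}=(1-\rho^{2j})^{-\ell}.$$
On $2j$ labeled points, exactly $(2j-1)!$ ordered pairs of matchings form a single cycle. Put $c_N=((2N-1)!!)^2/(2N)!$, so that $\sum_Nc_Nz^N=(1-z)^{-1/2}$. The exponential formula gives
$$\sum_{N\ge0}c_NZ_Nz^N=\exp\Big(\sum_{j\ge1}\frac{\omega_jz^j}{2j}\Big)=(1-z)^{-1/2}\exp\Big(\sum_{j\ge1}\frac{(\omega_j-1)z^j}{2j}\Big).$$
Write the last exponential as $\sum_i\gamma_iz^i$. Its coefficients are nonnegative. Its radius of convergence exceeds one, because $\omega_j-1=O(\rho^{2j})$. Also,
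$$\frac{c_{N-i}}{c_N}=\prod_{k=N-i+1}^N\frac{2k}{2k-1}\le\prod_{k=1}^i\frac{2k}{2k-1}\le2i+1 .$$
Hence $Z_N\le\sum_i(2i+1)\gamma_i<\infty$, uniformly in $N$. ∎

*Proof of Theorem 4.5.* (i) This is the orthogonality argument of Blum et al. (1994), applied to $n$-tuples. Let $\mathcal D_0$ have Gaussian inputs and independent uniform labels in $\{\pm1\}$. The density of $\mathcal D^{\otimes n}$ with respect to $\mathcal D_0^{\otimes n}$ is
$$\Lambda_S=\prod_{i=1}^n\big(1+0.8\,y_i\,\mathrm{par}_S(x_i)\big).$$
The functions $\Lambda_S-1$ are pairwise orthogonal and have squared norm at most $2^n$. By Bessel's inequality, the mean of a query differs from its mean under $\mathcal D_0^{\otimes n}$ by more than $\tau$ for at most $2^n\tau^{-2}$ sets $S$.

Let the oracle return the mean under $\mathcal D_0^{\otimes n}$ whenever that answer is valid, and fix the learner's randomness. For all but $2^nq\tau^{-2}$ sets $S$, the learner sees the same answers and returns the same predictor. That predictor is within $L^2$ distance $0.1$ of $0.8\,\mathrm{par}_S$ for at most one $S$. This proves the bound.

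(ii) By Lemma 5.5, a learner that succeeds on the shuffled samples with probability $1/2$ succeeds on i.i.d. samples with probability at least $1/(4Z)$. So it suffices to consider i.i.d. samples. Given a noisy parity example on $\{\pm1\}^d$, multiply each coordinate by the absolute value of an independent standard Gaussian. The result has law $\mathcal D$.

Run the learner on these examples, and let $f$ be its output. On success, $\operatorname{sign}f$ disagrees with $\mathrm{par}_S$ with probability at most $0.01/0.64<0.02$. Negating coordinate $i$ of a fresh Gaussian input therefore changes $\operatorname{sign}f$ with probability at least $0.96$ if $i\in S$, and at most $0.04$ otherwise. Using $O(\log d)$ trials per coordinate recovers $S$ with probability at least $1/2$. The total time is $O(d^{c+2})$, and the overall success probability is at least $1/(8Z)$. ∎

## D Additional Discussion

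### D.1 What the separation depends on

A central learner that knows the client identities can simulate FedAvg. The separation therefore measures the value of keeping samples grouped by client, and it shows that local gradient steps already exploit that grouping. Under isotropic skew, a central learner could reconstruct the groups from inner products between inputs. This is why the statement about shuffled samples concerns signal skew. The bounds for statistical queries and for i.i.d. samples apply in both settings.

### D.2 Feature skew and label skew

Huang et al. (2024) experiment with both feature skew and label skew. The two differ sharply for the question studied here. A central learner can reproduce any efficiently computable partition of a pooled sample by label, so such a partition gives no comparable computational advantage. Feature skew supplies correlated inputs, and Theorem 4.4 shows that two such inputs per client are enough.
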